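\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb,float}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{How Much Randomness Does Variance-Reduced PCA Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The VR-PCA algorithm finds the leading principal component of $n$ points at a
cost which adds $n$ to a power of the condition number $\kappa$, whereas
standard deterministic methods multiply the two. We ask how much randomness
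this gain requires. For algorithms which handle the data through inner
products and linear combinations, the answer is $\Theta(\log\kappa)$ random
bits for the entire run. With no random bits, the number of inner products
needed is, up to logarithmic factors, exactly $n\kappa^{1/3}$ from a warm
start and $n\kappa$ without one. In particular, no deterministic rule of this
kind for ordering, selecting or combining the points improves polynomially on
the Lanczos method in the worst case. The barrier is specific to this class:
Using rectangular matrix multiplication, a deterministic algorithm can reduce
the factor multiplying the data size to an arbitrarily small power of
$\kappa$.
\end{abstract}

\section{Introduction}

Let $X\in\R^{d\times n}$ have columns $x_1,\ldots,x_n$, and let
$A=\frac1nXX^\top$ have eigenvalues $s_1>s_2\geq\ldots\geq s_d$. Our task is to
approximate the top unit eigenvector $v_1$ of $A$. We are given $r,\lambda>0$
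such that
\[
\max_i\norm{x_i}^2\leq r~,\qquad s_1-s_2\geq\lambda .
\]
We call such an $X$ an \emph{$(r,\lambda)$-instance}, and write
$\kappa=r/\lambda\geq 1$. A unit vector $w$ is \emph{$\epsilon$-accurate} if
$\inner{w,v_1}^2\geq1-\epsilon$, and a \emph{warm start} is a
$\frac12$-accurate vector.

From a warm start, power iterations and the Lanczos method are deterministic,
and in the worst case they pass over the data a number of times which is
polynomial in $\kappa$. Shamir's VR-PCA algorithm \cite{shamir} instead runs in
time $\Ocal(d(n+\kappa^2)\log(1/\epsilon))$, so on large datasets the number of
passes does not depend on $\kappa$. Garber et al.\ \cite{garber} improved the
additive term and removed the warm start. These algorithms sample
polynomially many (in $\kappa$) independent indices, at $\log_2 n$ bits each.
The samples can be reused across subproblems \cite{reuse}, but polynomially
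many are still drawn when the number of passes is polylogarithmic.

This raises a basic question. Is the random sampling what makes an additive
runtime possible, and if so, how much of it is needed? The algorithm scans the
whole dataset in every epoch anyway. One might hope to use that scan to pick a
good ordering of the points, or a few good combinations of them.

Existing lower bounds do not settle this. For general convex finite sums,
Woodworth and Srebro \cite{ws} separate deterministic from randomized methods
by counting calls to a gradient oracle. In PCA, one gradient $x_ix_i^\top w$
generically reveals $x_i$ up to sign, so the difficulty is not to read the data
but to compute with it. Lower bounds for matrix-vector products \cite{ser}
count whole passes, and do not address methods which split a pass into cheap
adaptive steps. We therefore count \emph{inner products}, and make linear
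combinations, memory and scalar computation free. We call algorithms in this
model \emph{vector algorithms}. When started in the span of the data, all of
the PCA methods above are of this type. So are Oja's algorithm, block Krylov
methods, Frequent Directions \cite{liberty}, and any other method which can be
kernelized. Our results are as follows:
\begin{itemize}
\item \emph{A few bits suffice.} There is a vector algorithm which uses
  $4\log_2\kappa+\Ocal(1)$ random bits in total, regardless of $n,d$ and
  $\epsilon$, needs no warm start, and runs in time
  $\Ocal(d(n\log(1/\epsilon)+\kappa^3))$ (Thm.~\ref{thm:bits}).
\item \emph{They are necessary.} Up to logarithmic factors, a vector algorithm
  with $b$ random bits needs $n\kappa^{1/3}/2^b$ inner products from a warm
  start, and $n\kappa/2^b$ without one (Thm.~\ref{thm:lower}). Both bounds are
  tight for $b=0$. This is our main result.
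\item \emph{Other algorithms can almost do without them.} For every
  $\gamma>0$, there is a deterministic algorithm with runtime
  $\Ocal(dn(\kappa^\gamma+\log(1/\epsilon))+d\cdot\mathrm{poly}(\kappa))$,
  again with no warm start (Thm.~\ref{thm:fmm}).
\end{itemize}

The closest lower bounds we know of are those of Bhattacharjee et al.\
\cite{universal}, for deterministic spectral approximation of a positive
semidefinite matrix by reading its entries. Our model allows arbitrary adaptive
vector-matrix-vector queries \cite{rwz} to the Gram matrix. Our bound without a
warm start is akin to width estimates for Schatten classes \cite{hpv}. The
warm-start bound is of a different nature, since an answer can then be checked
in a single pass, and the adversary has to adapt throughout the run.

The two algorithms are assembled from known parts: pairwise independent
sampling \cite{cg}, Frequent Directions \cite{liberty}, a Davidson-type
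correction step \cite{davidson} with a subsample as preconditioner (as in
\cite{gss}), and rectangular matrix multiplication \cite{lr}. The lower bound
starts from the resisting oracle of Nemirovski and Yudin \cite{ny}. Its new
ingredient is a way to hide a vector in $\R^n$ from far more than $n$ queries.
This uses a matrix analogue of the leverage-score reweighting of Cohen et al.\
\cite{cohen}, and, as in matrix discrepancy \cite{bjm}, a restriction of the
randomness to a large well-behaved subspace.

\section{Algorithm and Analysis}

We first make the model precise. A \emph{vector algorithm} knows
$n,d,r,\lambda$. In each \emph{query}, it picks $a,a'\in\R^n$ as a Borel
function of its random bits and of the earlier answers, and is told
$\inner{Xa,Xa'}$. Finally it outputs $c\in\R^n$, which stands for the unit
vector $Xc/\norm{Xc}$. A warm start, if there is one, is supplied in the same
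form. For example, multiplying by $A$ takes $n$ queries, and one stochastic
iteration of VR-PCA takes $\Ocal(1)$ queries.

Our method is Algorithm \ref{alg}. Its parameters $p\geq f$ are powers of two,
$\F_p$ is the field with $p$ elements, and $\pi:\F_p\to\{1,\ldots,f\}$ is a
fixed map which takes each value equally often.

\begin{algorithm}[H]
\caption{}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} Group size $f$, field size $p$, sketch size $\ell$,
number of epochs $T$
\STATE \emph{Subsample.} If $f=1$, let $Z=X/\sqrt n$. Otherwise, pad the data
with zeros and split it into blocks, each made of $p$ groups of $f$ points,
with the groups indexed by $\F_p$. Draw $a_0,a_1\in\F_p$ uniformly. From group
$y$ of every block, keep point number $\pi(a_0+a_1y)$. The columns of $Z$ are
the kept points times $\sqrt{f/n}$.
\STATE \emph{Sketch.} Let $Y=0\in\R^{d\times\ell}$
\FOR{each successive batch $Z'$ of $\ell$ columns of $Z$ (the last one padded with zeros)}
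  \STATE Let $Y'=(Y,Z')$, and diagonalize
  $Y'^\top Y'=\sum_j\mu_jq_jq_j^\top$ with $\mu_1\geq\ldots\geq\mu_{2\ell}$
  \STATE For $j\leq\ell$, set column $j$ of $Y$ to
  $\sqrt{1-\mu_{\ell+1}/\mu_j}\;Y'q_j$ (or to $0$ if $\mu_j=0$)
\ENDFOR
\STATE \emph{Refine.} Let $\hat s,u$ be the top eigenvalue and unit eigenvector
of $\hat A=YY^\top$, and let $w_0=u$
\FOR{$t=1,\ldots,T$}
  \STATE $w_t=w_{t-1}+(\hat sI-\hat A)^{+}\left(Aw_{t-1}-\inner{u,Aw_{t-1}}w_{t-1}\right)$
\ENDFOR
\STATE Return $w_T/\norm{w_T}$
\end{algorithmic}
\end{algorithm}

As in VR-PCA, each epoch makes one exact multiplication by $A$, and then
computes a correction using a cheap substitute for $A$. The error of the
substitute only multiplies the distance to the optimum, so it need not shrink
over time, and one substitute serves all epochs. The sketching stage is
Frequent Directions, which builds such a substitute deterministically with
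about $\kappa$ inner products per point. Thus, randomness is needed only to
thin the data by a factor of $\kappa$.

\begin{remark}
A subsample whose size does not grow with $n$ would require about $\log_2 n$
random bits. Ours keeps a fixed fraction of the data, and uses the same pattern
in every block. This is why the number of bits does not depend on $n$.
\end{remark}

\begin{remark}
Runtimes count real arithmetic operations on dense data. As is customary, we
charge $\Ocal(\ell^3)$ for diagonalizing a symmetric $\ell\times\ell$ matrix.
\end{remark}

\begin{theorem}\label{thm:bits}
Let $\delta,\epsilon\in(0,\frac12]$. Let $p$ be the least power of two with
$p\geq2^{10}\kappa^2/\delta$, and $f$ the largest power of two with
$f\leq\max\{1,\min\{\kappa,n/p\}\}$. Let
$\ell=\min\{d,\lceil32\kappa\rceil\}$ and $T=\lceil\log_4(1/\epsilon)\rceil$.
Then on every $(r,\lambda)$-instance, Algorithm \ref{alg} returns an
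$\epsilon$-accurate vector with probability at least $1-\delta$. It is a vector
algorithm which uses at most
\[
4\log_2\kappa+2\log_2(1/\delta)+22
\]
random bits and $\Ocal(n\log(1/\epsilon)+\kappa^3/\delta)$ queries, and its
runtime is $\Ocal(d(n\log(1/\epsilon)+\kappa^3/\delta))$.
\end{theorem}

The inner products of the sketching stage come in dense batches. An algorithm
with access to coordinates can evaluate a batch much faster than one product at
a time, and then the subsample can be skipped.

\begin{theorem}\label{thm:fmm}
For every $\gamma>0$, there are a constant $C_\gamma$ and a deterministic
algorithm which, on every $(r,\lambda)$-instance and for every
$\epsilon\in(0,\frac12]$, returns an $\epsilon$-accurate vector in time
\[
\Ocal_\gamma\left(dn\left(\kappa^\gamma+\log(1/\epsilon)\right)+d\kappa^{C_\gamma}\right).
\]
\end{theorem}

Both theorems are proved in Sec.~\ref{sec:upper}.

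\section{A Lower Bound for Vector Algorithms}

\begin{theorem}\label{thm:lower}
There is a numerical constant $C$ for which the following holds. Suppose that
\[
C\log^{3/2}n\leq\kappa\leq n/C~,\qquad d\geq 2n~,\qquad 2^b\leq\kappa .
\]
Consider a vector algorithm with $b$ random bits which, on every
$(r,\lambda)$-instance, makes at most $q$ queries in expectation and returns a
$\frac1{100}$-accurate vector with positive probability. Then
\[
q~\geq~\frac{n\kappa}{C\,2^b\log^{3/2}n}.
\]
If the algorithm is only required to do so when given a warm start, then
\[
q~\geq~\frac{n\kappa^{1/3}}{C\,2^b\sqrt{\log n}}.
\]
\end{theorem}

The proof appears in Sec.~\ref{sec:lower}. To read off the number of bits, fix
a polynomial $P$, and take $\kappa=n^\beta$ with $\beta>0$ so small that
$P(\kappa)\leq n$ for large $n$. An algorithm which makes
$(n+P(\kappa))\cdot\mathrm{polylog}(n)$ queries must then use
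$(1-o(1))\log_2\kappa$ random bits, or $(\frac13-o(1))\log_2\kappa$ with a warm
start. So the number of bits in Thm.~\ref{thm:bits} is optimal up to a constant
factor.

For $b=0$, both bounds are attained up to logarithmic factors. Algorithm
\ref{alg} with $f=1$ is deterministic and makes
$\Ocal(n\kappa+\kappa^2)$ queries for constant $\epsilon$. From a warm start,
the Lanczos method makes $\Ocal(n\kappa^{1/3}\log\kappa)$ queries (see Appendix
\ref{app}). The warm-start bound covers every variant of VR-PCA whose indices
and step sizes are chosen deterministically from inner products, whether
cyclically, greedily, or by balancing the updates against each other.

\section{Proof of Thm.~\ref{thm:bits} and Thm.~\ref{thm:fmm}}\label{sec:upper}

Matrix norms are spectral unless marked otherwise. We treat the three stages in
turn.

\begin{lemma}\label{lem:sample}
With the parameters of Thm.~\ref{thm:bits}, $\norm{Z}_F^2\leq2r$, and
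$\norm{ZZ^\top-A}\leq\lambda/16$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
This is clear if $f=1$. Otherwise $pf\leq n$, so there are at most $2n/(pf)$
blocks and $2n/f$ kept points, which gives the first claim. The values
$a_0+a_1y$ are uniform and pairwise independent. Hence each block contributes
to $ZZ^\top-A$ a sum of $p$ pairwise independent zero-mean matrices, each with
expected squared Frobenius norm at most $(fr/n)^2$. The triangle inequality
over the blocks gives
\[
\left(\E\norm{ZZ^\top-A}_F^2\right)^{1/2}\leq\frac{2n}{pf}\cdot\frac{\sqrt p\,fr}{n}=\frac{2r}{\sqrt p}.
\]
By Markov's inequality, the failure probability is at most
$2^{10}\kappa^2/p\leq\delta$.
\end{proof}

\begin{lemma}[\cite{liberty}]\label{lem:fd}
$\norm{ZZ^\top-\hat A}\leq\norm{Z}_F^2/\ell$, and $\hat A=ZZ^\top$ if $\ell=d$.
\end{lemma}
\begin{proof}
Each batch discards the positive semidefinite matrix $Y'Y'^\top-YY^\top$, which
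has norm $\mu_{\ell+1}$ and trace at least $\ell\mu_{\ell+1}$. These matrices
sum to $ZZ^\top-\hat A$, whose trace is at most $\norm Z_F^2$. If $\ell=d$, then
$\mu_{\ell+1}=0$ in every batch.
\end{proof}

\begin{lemma}\label{lem:refine}
If $\norm{A-\hat A}\leq\lambda/8$, then $w_T/\norm{w_T}$ is $4^{-T}$-accurate.
\end{lemma}
\begin{proof}
Let $E=A-\hat A$ and $Q=(\hat sI-\hat A)^+$. The eigengap of $\hat A$ is at
least $3\lambda/4$, so the kernel of $Q$ is spanned by $u$, and
$\norm Q\norm E\leq\frac16$. For $w=u+z$ with $z\perp u$, we have
$\inner{u,Aw}=\hat s+\inner{u,Ew}$ and $Q(\hat A-\hat sI)w=-z$. An epoch
therefore replaces $z$ by
\[
\Psi(z)=Q\left(Ew-\inner{u,Ew}z\right)~\perp~u .
\]
On the ball $\norm z\leq\frac12$ we have $\norm w\leq\frac32$, hence
\[
\norm{\Psi(z)}\leq\tfrac16\cdot\tfrac32\cdot\tfrac32<\tfrac12~,\qquad
\norm{\Psi(z)-\Psi(z')}\leq\tfrac16\left(1+\tfrac12+\tfrac32\right)\norm{z-z'}=\tfrac12\norm{z-z'}.
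\]
So the iteration has a fixed point $w^*=u+z^*$ with $\norm{z^*}\leq\frac12$, and
$\norm{w_T-w^*}\leq2^{-T}$. The residual $Aw^*-\inner{u,Aw^*}w^*$ is orthogonal
to $u$ and lies in the kernel of $Q$, so it vanishes. Thus $w^*$ is an
eigenvector of $A$. Its eigenvalue is at least
$\hat s-\frac32\norm E\geq s_1-\frac{5}{16}\lambda>s_2$, so it is parallel to
$v_1$. Since $\norm{w_T}\geq1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:bits}]
The three lemmas give the accuracy, and the algorithm draws $2\log_2p$ bits.
The matrix $Z$ has at most $2n/f\leq4\max\{n/\kappa,p\}$ columns. Each batch
takes $\Ocal(\ell^2)$ queries and, as $\ell\leq d$, time $\Ocal(d\ell^2)$. So the
sketch takes $\Ocal(n+p\kappa)$ queries and $\Ocal(d(n+p\kappa))$ time. The
nonzero columns of the final $Y$ are orthogonal eigenvectors of $\hat A$, and
there are at most $n$ of them. Each epoch therefore takes $\Ocal(n)$ queries
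and $\Ocal(dn)$ time.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:fmm}]
Lotti and Romani \cite{lr} proved that the exponent of rectangular matrix
multiplication, which is symmetric in its three arguments, satisfies
$\omega(1,1,k)-k\to1$ as $k\to\infty$. By cutting the long dimension into
pieces, we get the following: For each $\gamma>0$ there is an integer
$k(\gamma)\geq2$ such that, if $N\geq h^{k(\gamma)}$, products of shapes
$(h\times N)(N\times h)$ and $(N\times h)(h\times h)$ take
$\Ocal_\gamma(Nh^{1+\gamma})$ operations.

Let $\ell=\lceil8\kappa\rceil$ and $k=k(\gamma)$. If $d\geq\ell^k$, we run
Algorithm \ref{alg} with $f=1$. A batch consists of $\Ocal(1)$ such products
with $h=\ell$ and $N=d$, and a diagonalization costing
$\Ocal(\ell^3)\leq\Ocal(d\ell)$. The sketch thus takes time
$\Ocal_\gamma(d(n+\ell)\ell^\gamma)$, and Lemmas \ref{lem:fd} and
\ref{lem:refine} complete this case.

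If $d<\ell^k$, we form $A$ itself, taking $h=d$, the exponent $\gamma/k$ in
place of $\gamma$, and $N=\max\{n,d^{k(\gamma/k)}\}$. This takes time
$\Ocal_\gamma(Nd^{1+\gamma/k})\leq\Ocal_\gamma(Nd\ell^\gamma)$. We then
diagonalize $A$ in time $\Ocal(d^3)$. Since $d<\ell^k$, all terms except
$nd\ell^\gamma$ are polynomial in $\kappa$.
\end{proof}

\section{Proof of Thm.~\ref{thm:lower}}\label{sec:lower}

We fix the following conventions:
\begin{itemize}
\item Let $K=\frac1nX^\top X$ and $\inner{M,K}=\tr(MK)$. Every query is of the
  form $\inner{M,K}$ for a symmetric $M$, and we allow the algorithm to use any
  symmetric $M$.
\item We run the algorithm on all $2^b$ values of its bits, one after the
  other. This gives one deterministic procedure with $2^b$ outputs, which makes
  at most $2^bq$ queries on every instance. We will defeat all outputs at once.
\item Rescaling the data changes nothing, so we may set $\lambda$ as we like,
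  keeping $r=\kappa\lambda$. Coordinates which we do not use are filled with
  zeros.
\item We write $k=\lceil n/2\rceil$, and $P_H$ for the orthogonal projection on
  a subspace $H$. Note that $n\geq C$ is large.
\end{itemize}

The plan is to build a path into $K$ one vertex at a time, each vertex being a
unit vector $g_j\in\R^n$. To reach a new vertex, the algorithm has to spend
about $n/10$ queries. The difficulty is that $g_j$ has only $n$ degrees of
freedom, while adding it must not change any of the earlier answers, of which
there are far more than $n$. We therefore subtract a correction along with each
vertex. The corrections will be so small in spectral norm that a tiny multiple
of the identity keeps $K$ positive semidefinite.

\subsection*{Part I: A Correction Map}

\begin{lemma}\label{lem:map}
Let $M_1,\ldots,M_\nu$ be symmetric $n\times n$ matrices, and let $\alpha>0$.
There are a subspace $V\subseteq\R^n$ of codimension at most $\nu/\alpha$, and
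symmetric matrices $N_a,\tilde N_a$ ($a\leq\nu$), such that
\begin{equation}\label{eq:bal}
\left(\inner{N_a,N_{a'}}\right)_{a,a'}\preceq I~,\qquad
\sum_aN_a^2\preceq\alpha I~,\qquad\sum_a\tilde N_a^2\preceq\alpha I ,
\end{equation}
and such that the linear map $\Jcal(Z)=\sum_a\inner{N_a,Z}\tilde N_a$ satisfies
\begin{equation}\label{eq:same}
\inner{M_a,Z-\Jcal(Z)}=0\quad\text{for all $a$ and all symmetric $Z$ with range in $V$.}
\end{equation}
\end{lemma}
\begin{proof}
If $\nu=0$, take $V=\R^n$ and $\Jcal=0$. Otherwise fix $\mu>0$. For
$0\prec W\preceq I$, let $\Gamma(W)$ be the $\nu\times\nu$ matrix with entries
$\tr(M_aWM_{a'}W)$. This is the Gram matrix of the matrices
$W^{1/2}M_aW^{1/2}$. The function
\[
F(W)=\log\det(\mu I+\Gamma(W))-2\alpha\log\det W
\]
tends to $+\infty$ as $W$ becomes singular, so it has a minimizer $W$. Let
$R=W^{1/2}$, $\Gamma=\Gamma(W)$, $V=\ker(I-W)$, and
\[
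N_a=\sum_{a'}\left[(\mu I+\Gamma)^{-1/2}\right]_{aa'}RM_{a'}R~,\qquad
\tilde N_a=RN_aR~,\qquad\rho=\sum_aN_a^2 .
\]
The Gram matrix of the $N_a$ is $\Gamma(\mu I+\Gamma)^{-1}\preceq I$, so
$\tr\rho\leq\nu$. For symmetric $S$, differentiation gives
\[
\frac{d}{dt}F\left(R(I+tS)R\right)\Big|_{t=0}=2\tr\left(S(\rho-\alpha I)\right).
\]
This derivative is nonnegative whenever $R(I+tS)R\preceq I$ for small $t>0$.
Every $S\preceq0$ has this property, so $\rho\preceq\alpha I$. The matrix
$S=I-P_V$ has it too, so $\alpha\cdot\mathrm{codim}\,V\leq\tr\rho\leq\nu$. Since
$R^2\preceq I$, we also have $\sum_a\tilde N_a^2\preceq R\rho R\preceq\alpha I$.
This proves (\ref{eq:bal}).

Let $\Phi$ be the linear map $Z\mapsto(\inner{RM_aR,Z})_a$, so that
$\Phi\Phi^*=\Gamma$. If $Z$ has range in $V$, then $RZR=Z$, and therefore
\[
\left(\inner{M_a,Z-\Jcal(Z)}\right)_a=\Phi Z-\Gamma(\mu I+\Gamma)^{-1}\Phi Z=\mu(\mu I+\Gamma)^{-1}\Phi Z .
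\]
This vector has norm at most $\frac12\sqrt\mu\,\norm Z_F$, because
$\mu s/(\mu+s^2)\leq\frac12\sqrt\mu$ for all $s\geq0$. The matrices $P_V$, $N_a$
and $\tilde N_a$ are bounded uniformly in $\mu$. Taking their limits along a
suitable sequence $\mu\to0$ preserves (\ref{eq:bal}) and the codimension bound,
and yields (\ref{eq:same}).
\end{proof}

\subsection*{Part II: Corrections of Random Vectors Are Small}

We use two facts from \cite{tropp} (Cor.~3.3 with Lemma 4.3, and Thm.~1.5). Let
$\xi_i$ be independent standard Gaussians. For fixed symmetric matrices $S,B_i$
and fixed $d_1\times d_2$ matrices $U_i$,
\begin{gather}
\E\tr\exp\Big(S+\sum_i\xi_iB_i\Big)\leq\tr\exp\Big(S+\frac12\sum_iB_i^2\Big),\label{eq:lieb}\\
\Pr\Big(\Big\|\sum_i\xi_iU_i\Big\|\geq t\Big)\leq(d_1+d_2)e^{-t^2/(2v)},\quad
v=\max\Big\{\Big\|\sum_iU_i^\top U_i\Big\|,\Big\|\sum_iU_iU_i^\top\Big\|\Big\}.\label{eq:series}
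\end{gather}
We also use the convexity of $\tr\exp$, and the Golden--Thompson inequality
$\tr e^{S+S'}\leq\tr(e^Se^{S'})$.

\begin{lemma}\label{lem:mgf}
Let $1\leq\alpha\leq n$, and let $\Jcal$ be as in Lemma \ref{lem:map}. Let $g$ be
uniform on the unit sphere of a $k$-dimensional subspace $H$. Given $g$, let
$h$ be uniform on the unit sphere of a $k$-dimensional subspace which may depend
on $g$. Let $D$ be either $\Jcal(gh^\top+hg^\top)$ or $\Jcal(gg^\top-P_H/k)$.
Then for every fixed symmetric $S$,
\[
\E\tr e^{S+tD}\leq\left(1+\frac2\alpha\right)\tr e^S\qquad\text{whenever}\quad|t|\leq\frac{n}{16\alpha\sqrt{\log n}} .
\]
\end{lemma}
\begin{proof}
Define the bilinear map $\Dcal(\xi,\xi')=\sum_a(\xi^\top N_a\xi')\tilde N_a$.
Suppose that $\xi$, and $\xi'$ given $\xi$, are centered Gaussians with
covariances at most $I$. We first show that
\begin{equation}\label{eq:gauss}
\E\tr e^{S+\theta\Dcal(\xi,\xi')}\leq\left(1+\frac2\alpha\right)\tr e^S
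\qquad\text{for }|\theta|\leq\frac1{2\alpha\sqrt{\log n}} .
\end{equation}
By Jensen's inequality, adding centered Gaussian noise to $\xi'$, and then to
$\xi$, can only increase the left side. So we may assume that $\xi,\xi'$ are
independent and standard.

Write $\Dcal(\xi,\xi')=\sum_i\xi_i'B_i$ with $B_i=\sum_a(N_a\xi)_i\tilde N_a$.
Then $\sum_iB_i^2=U^\top U$, where $U$ is the $n^2\times n$ matrix
\[
U=\sum_i\xi_iU_i~,\qquad U_i=\sum_a(N_ae_i)\otimes\tilde N_a .
\]
By (\ref{eq:bal}),
\[
\sum_iU_i^\top U_i=\sum_{a,a'}\inner{N_a,N_{a'}}\tilde N_a\tilde N_{a'}\preceq\sum_a\tilde N_a^2\preceq\alpha I~,\qquad
\sum_iU_iU_i^\top=\Big(\sum_aN_a\otimes\tilde N_a\Big)^2\preceq\alpha^2I .
\]
The last step holds because $\sum_aN_a\otimes\tilde N_a$ is the product of the
block row $(N_a\otimes I)_a$ and the block column $(I\otimes\tilde N_a)_a$, each
of norm at most $\sqrt\alpha$.

Let $\Lambda=\frac12\theta^2U^\top U$. Then
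$\E\Lambda\preceq\frac12\theta^2\alpha I$, and (\ref{eq:series}) gives
$\Pr(\norm\Lambda>y)\leq2n^{2-4y}$. Integrating this tail,
\[
\E\left[e^{\norm\Lambda}\mathbf 1_{\norm\Lambda>1}\right]\leq\frac{2e}{n^2}\left(1+\frac1{4\log n-1}\right)\leq\frac1n .
\]
When $\norm\Lambda\leq1$ we have $e^\Lambda\preceq I+2\Lambda$. Hence
$\E e^\Lambda\preceq(1+\theta^2\alpha+1/n)I\preceq(1+2/\alpha)I$. Applying
(\ref{eq:lieb}) conditionally on $\xi$, and then Golden--Thompson, bounds the
left side of (\ref{eq:gauss}) by $\tr(e^S\,\E e^\Lambda)$. This proves
(\ref{eq:gauss}).

It remains to write $tD$ as a conditional expectation of
$\theta\Dcal(\xi,\xi')$ with $|\theta|\leq8|t|/n$, as Jensen's inequality then
gives the lemma. Let $\chi,\chi'$ be independent chi variables with $k$ degrees
of freedom, so that $\E\chi^2=k$ and $(\E\chi)^2\geq k/2$.
\begin{itemize}
\item For the first choice of $D$, take $\xi=\chi g$ and $\xi'=\chi'h$. Then
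  $\E[\Dcal(\xi,\xi')\,|\,g,h]=\frac12(\E\chi)^2D$.
\item For the second, let $\zeta=\chi g$, let $\zeta'$ be an independent copy,
  and take $\xi=(\zeta+\zeta')/\sqrt2$ and $\xi'=(\zeta-\zeta')/\sqrt2$. These
  are independent Gaussians with covariance $P_H$, and
  $2\Dcal(\xi,\xi')=\Jcal(\zeta\zeta^\top-\zeta'\zeta'^\top)$. Thus
  $\E[\Dcal(\xi,\xi')\,|\,g]=\frac k2D$.
\end{itemize}
In both cases the factor in front of $D$ is at least $n/8$.
\end{proof}

\subsection*{Part III: The Adversary}

Let $1\leq L\leq\kappa$ and $1\leq m\leq5L$ be integers, to be chosen in Part
IV, and let
\[
\sigma=\frac{C_0L\log^{3/2}n}{n}
\]
for a large numerical constant $C_0$. The adversary draws orthonormal vectors
$g_1,\ldots,g_m$, and defines matrices $K_0=\sigma I,K_1,\ldots,K_m$. Queries
made between the draws of $g_j$ and $g_{j+1}$ are answered according to $K_j$,
and queries made before $g_1$ according to $K_0$. We allow
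$L\lfloor n/10\rfloor$ queries in total. If the procedure asks for more, we stop
it and set its remaining outputs to $0$. Part IV specifies when the draws occur,
always with at most $n/10$ queries between two consecutive draws.

To draw $g_j$, apply Lemma \ref{lem:map} with $\alpha=L$ to all queries made so
far. This gives a map $\Jcal_j$ and a subspace $V_j$ of codimension at most
$n/10$. Set $g_0=0$, $V_0=\R^n$, $\Jcal_0=0$, and write
$Z_j(h)=g_{j-1}h^\top+hg_{j-1}^\top$. Consider the vectors $h$ such that:
\begin{enumerate}
\item $h\in V_{j-1}\cap V_j$.
\item $h$ is orthogonal to $g_1,\ldots,g_{j-1}$, and to every output $c\in\R^n$
  produced so far.
\item $\inner{M,Z_j(h)-\Jcal_{j-1}(Z_j(h))}=0$ for every $M$ queried since
  $g_{j-1}$ was drawn (no condition if $j=1$).
\end{enumerate}
These amount to at most $\frac{3n}{10}+m+2^b\leq\frac{3n}{10}+6\kappa\leq n-k$
homogeneous linear conditions. Let $H_j$ be a $k$-dimensional subspace of
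solutions, and draw $g_j$ uniformly from its unit sphere. (The choices of
$\Jcal_j,V_j,H_j$ are from compact sets defined by closed conditions, so they
can be made measurably.) Define
\begin{align*}
J_j&=2\Jcal_j\left(g_jg_j^\top-P_{H_j}/k\right)+2P_{H_j}/k+\Jcal_{j-1}\left(Z_j(g_j)\right),\\
K_j&=K_{j-1}+2g_jg_j^\top+Z_j(g_j)-J_j .
\end{align*}

We claim that $\inner{M,K_j-K_{j-1}}=0$ for every $M$ queried before $g_j$ was
drawn. The matrix $g_jg_j^\top-P_{H_j}/k$ has range in $V_j$, so by
(\ref{eq:same}) its contribution cancels that of its image under $\Jcal_j$. The
matrix $Z_j(g_j)$ has range in $V_{j-1}$. Its contribution cancels by
(\ref{eq:same}) if $M$ preceded $g_{j-1}$, and by condition 3 otherwise.

Consequently, all answers agree with the final matrix
\begin{equation}\label{eq:K}
K_m=GB^\top BG^\top+\Delta~,\qquad\Delta=\sigma I-\sum_{j=1}^mJ_j .
\end{equation}
Here $G=(g_1,\ldots,g_m)$, and $B$ is the $(m+1)\times m$ matrix given by
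$(Bz)_j=z_{j-1}+z_j$ with $z_0=z_{m+1}=0$. Thus $B^\top B$ is tridiagonal, with
$2$ on the diagonal and $1$ next to it.

\begin{lemma}\label{lem:valid}
For suitable numerical constants $C_0\leq C_1$, with positive probability
$0\preceq\Delta\preceq2\sigma I$ and $\max_i(K_m)_{ii}\leq C_1L\log^{3/2}(n)/n$.
\end{lemma}
\begin{proof}
Write $\sum_jJ_j=2S_1+S_2+S_3+\frac2k\sum_jP_{H_j}$. Here $S_1$ is the sum of
the terms $\Jcal_j(g_jg_j^\top-P_{H_j}/k)$, and $S_2,S_3$ are the sums of the
terms $\Jcal_{j-1}(Z_j(g_j))$ over even and odd $j\geq2$.

Conditioning on $g_1,\ldots,g_{j-1}$ fixes $\Jcal_j$, $H_j$ and the earlier
terms of $S_1$. So Lemma \ref{lem:mgf} applies to term $j$ of $S_1$.
Conditioning on $g_1,\ldots,g_{j-2}$ fixes $\Jcal_{j-1}$, $H_{j-1}$ and the
terms with indices $j-2,j-4,\ldots$ of $S_2$ or $S_3$, and makes $H_j$ a
function of $g_{j-1}$. So the lemma applies to term $j$ of that sum as well,
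with $(g,h)=(g_{j-1},g_j)$. Removing the terms from last to first, we get for
$t=n/(16L\sqrt{\log n})$ and $i=1,2,3$ that
\[
\E\tr e^{\pm tS_i}\leq n(1+2/L)^{5L}\leq e^{10}n .
\]
By Markov's inequality, each bound $\norm{S_i}\leq(10+\log(20n))/t$ fails with
probability at most $\frac1{10}$. The remaining sum has norm at most
$2m/k\leq20L/n$. When all three bounds hold, $\norm{\sum_jJ_j}\leq\sigma$ for a
large enough $C_0$, which gives the first claim.

For the second, fix a coordinate $i$. With $\chi$ as before, and conditionally
on the past, $\chi g_{j,i}$ is a centered Gaussian of variance at most $1$. By
Jensen's inequality, the conditional expectation of $\exp(kg_{j,i}^2/4)$ is at
most that of $\exp(\chi^2g_{j,i}^2/4)$, which is at most $\sqrt2$. Markov's
inequality and a union bound show that with probability at least $\frac9{10}$,
\[
\sum_jg_{j,i}^2\leq\frac{4(m+\log(10n))}{k}\quad\text{for all }i .
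\]
Since $\norm{B^\top B}\leq4$, we have $(K_m)_{ii}\leq4\sum_jg_{j,i}^2+2\sigma$.
The total failure probability is at most $\frac4{10}$.
\end{proof}

\subsection*{Part IV: The Hard Instance}

Fix an outcome as in Lemma \ref{lem:valid}, and let
\[
X=\sqrt n\begin{pmatrix}BG^\top\\ \Delta^{1/2}\end{pmatrix}.
\]
It has $m+1+n\leq2n$ rows. By (\ref{eq:K}), $\frac1nX^\top X=K_m$, so
$\max_i\norm{x_i}^2\leq C_1L\log^{3/2}n$, and $A$ has the same nonzero
eigenvalues as $K_m$.

Assume for contradiction that $2^bq\leq L\lfloor n/10\rfloor$. If $X$ (with its
warm start, if any) is a valid input, then the procedure stays within our query
budget on it. It receives the same answers as it did from the adversary, and so
produces the same outputs. It thus suffices to show that the input is valid and
that none of these outputs is $\frac1{100}$-accurate. The two bounds of the
theorem then follow from the two choices of $L$ below. Both satisfy $L\geq1$
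when $C$ is large.

\paragraph{Without a warm start.}
Take $L=\lfloor\kappa/(C_1\log^{3/2}n)\rfloor$, $m=1$ and $\lambda=1$, and draw
$g_1$ after the procedure has ended. Then $\max_i\norm{x_i}^2\leq\kappa=r$ and
$\sigma\leq\kappa/n\leq1/C$. The matrix $K_1=2g_1g_1^\top+\Delta$ has eigengap at
least $2-2\sigma\geq\lambda$, so $X$ is valid. The top eigenvector $y$ of $K_1$
is within $\Ocal(\sigma)$ of $g_1$. Hence $v_1=Xy/\norm{Xy}$ is within
$\Ocal(\sqrt\sigma)$ of a unit vector supported on the first two coordinates.
Every output $c$ is orthogonal to $g_1$, so $Xc$ vanishes on these coordinates.
For large $C$, no output is $\frac1{100}$-accurate.

\paragraph{With a warm start.}
Take
\[
L=\left\lfloor\left(\frac{\kappa}{4C_1\log^{3/2}n}\right)^{1/3}\right\rfloor,\qquad m=5L-1,\qquad\lambda=\frac1{4L^2}.
\]
Then $\max_i\norm{x_i}^2\leq\kappa\lambda=r$ and $\sigma L^2\leq\kappa/(4n)\leq1/C$.

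With $\tau=\pi/(5L)$, the matrix $B^\top B$ has eigenvalues $2+2\cos(j\tau)$ for
$j=1,\ldots,m$. Using $\sin x\geq2x/\pi$ on $[0,\pi/2]$, its eigengap is
$4\sin(3\tau/2)\sin(\tau/2)\geq12/(25L^2)$. Its top unit eigenvector $\phi$, and
the vector $\psi=B\phi/\norm{B\phi}\in\R^{5L}$, are given by
\[
\phi_j=\sqrt{\frac2{5L}}\sin(j\tau)~,\qquad\psi_j=\sqrt{\frac2{5L}}\sin\left(\left(j-\tfrac12\right)\tau\right).
\]
The vector $\psi$ is symmetric about its middle, where its $L$ largest entries
lie. This and the same bound on the sine give
\begin{equation}\label{eq:mass}
\sum_{j\leq3L}\psi_j^2\geq\frac35~,\qquad
\sum_{j>4L}\psi_j^2\geq\frac2{5L}\sum_{j=1}^L\left(\frac{2j-1}{5L}\right)^2\geq\frac2{125}.
\end{equation}

The draws are timed as follows. We draw $g_1,\ldots,g_{3L}$, and start the
procedure with the warm start $c_0=\sum_{j\leq3L}\phi_jg_j$. After each of the
$L$ vectors $g_{3L},\ldots,g_{4L-1}$, we let it make up to $\lfloor n/10\rfloor$
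queries. We then collect its outputs, and only afterwards draw
$g_{4L},\ldots,g_m$. Three things remain to be checked, for large $C$:
\begin{itemize}
\item \emph{The instance is valid.} By (\ref{eq:K}), the eigengap is at least
  $12/(25L^2)-2\sigma\geq\lambda$. Moreover, by the Davis--Kahan theorem, the
  top eigenvector $y$ of $K_m$ is within $\Ocal(\sigma L^2)$ of $G\phi$. Since
  $\norm{B\phi}^2\geq3$, it follows that
  \begin{equation}\label{eq:v1}
  \norm{v_1-(\psi,0)}=\Ocal(\sigma L^2+\sqrt\sigma)=\Ocal(C^{-1/2}).
  \end{equation}
\item \emph{The start is warm.} Let $z=G^\top c_0$. Then $0\leq Bz\leq B\phi$
  entrywise, and $Bz$ agrees with $B\phi$ in the first $3L$ entries. So
  $\inner{Bz,B\phi}\geq\norm{Bz}^2$, and by (\ref{eq:mass}),
  \[
  \frac{\inner{Bz,\psi}^2}{\norm{Bz}^2}\geq\frac{\norm{Bz}^2}{\norm{B\phi}^2}\geq\frac35 .
  \]
  The lower block of $Xc_0/\sqrt n$ has norm at most $\sqrt{2\sigma}$, while
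  $\norm{Bz}\geq1$. By (\ref{eq:v1}), the squared cosine between $Xc_0$ and
  $v_1$ is at least $\frac35-\Ocal(C^{-1/2})\geq\frac12$.
\item \emph{Every output fails.} An output $c$ is orthogonal to
  $g_{4L},\ldots,g_m$, so $Xc$ vanishes in coordinates $4L+1,\ldots,5L$. Either
  $Xc=0$, or by (\ref{eq:mass}) and (\ref{eq:v1}) its squared cosine with $v_1$
  is at most $1-\frac2{125}+\Ocal(C^{-1/2})<\frac{99}{100}$.
\end{itemize}
This is the desired contradiction, and completes the proof.\qed

\section{Discussion}

Among methods built from inner products and linear combinations, the additive
runtime of VR-PCA is indeed due to randomness. The amount required is
$\Theta(\log\kappa)$ bits, exponentially less than what VR-PCA draws. Without
them, the Lanczos method (from a warm start) and Frequent Directions (without
one) are optimal up to logarithmic factors. On dense data, fast matrix
multiplication closes the gap up to an arbitrarily small power of $\kappa$.

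Several questions remain. First, Thm.~\ref{thm:lower} leaves room for each random
bit to halve the cost, and we do not know whether this can be achieved. Without
a warm start, the optimal constant in front of $\log_2\kappa$ lies between $1$
and $4$. Second, the additive term in Thm.~\ref{thm:bits} is $\kappa^3$, paid
once, compared to $\kappa^2$ per epoch for VR-PCA. It would be good to know
whether saving bits has to enlarge this term. Third, Thm.~\ref{thm:fmm} is an
asymptotic result which does not exploit sparsity, and we do not know whether
$dn$ can be replaced there by the number of nonzero entries. Finally, our lower
bound is for constant accuracy and for $d\geq2n$, and the exact dependence on
$\epsilon$ and $d$ is open.

\appendix

\section{The Lanczos Method Uses $\Ocal(n\kappa^{1/3}\log(\kappa/\epsilon))$ Queries}\label{app}

We include this standard computation for completeness. A similar split into two
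cases appears in \cite{bcw}. Let $\epsilon\leq\frac12$. Maximizing the Rayleigh
quotient over the degree-$t$ Krylov space of a warm start takes $\Ocal(nt)$
queries. Suppose that some polynomial $P$ of degree at most $t$ satisfies
$P(s_1)=1$ and $P(s_j)^2\leq\epsilon/\kappa$ for all $j\geq2$. Then this space
contains an $(\epsilon/\kappa)$-accurate vector. The maximal quotient is thus at
least $s_1(1-\epsilon/\kappa)\geq s_1-\epsilon\lambda$, so the maximizer is
$\epsilon$-accurate.

If $s_1\leq\lambda\kappa^{2/3}$, we take for $P$ a rescaled Chebyshev polynomial
for the interval $[0,s_1-\lambda/2]$. Its degree is
$\Ocal(\sqrt{s_1/\lambda}\log(\kappa/\epsilon))\leq\Ocal(\kappa^{1/3}\log(\kappa/\epsilon))$.
Otherwise, since $\tr A\leq r$, at most $2\kappa^{1/3}$ eigenvalues exceed
$s_1/2$, and we take
\[
P(s)=\left(\frac s{s_1}\right)^{t'}\prod_{j\geq2:\,s_j>s_1/2}\frac{s-s_j}{s_1-s_j}.
\]
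This polynomial vanishes at those eigenvalues other than $s_1$, and its absolute
value on $[0,s_1/2]$ is at most $2^{-t'}\kappa^{2\kappa^{1/3}}$. So
$t'=\Ocal(\kappa^{1/3}\log(\kappa/\epsilon))$ suffices.

\end{document}
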